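# VCG Mechanisms with Indivisible Money: Which Weights Survive in Roberts' Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts' theorem, and Nehama's extension of it to preferences that are quasi-linear only above a threshold, let the designer fine the agents on a continuous scale. Every vector of agent weights can then be implemented. We determine what remains when each agent can be fined only a whole number of her own coins.

We study deterministic, onto, dominant-strategy mechanisms for a finite set of at least three alternatives. The agents are quasi-linear, and their valuations come from a common domain that is closed under changing any value by one coin. Each such mechanism maximizes a weighted welfare up to a bounded additive error. For every such domain and every number of agents, we find exactly which weight vectors occur. There are five possible answers, ranging from all weight vectors to dictatorships only.

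Two agents can both have positive weight if and only if the fractional parts of all valuations respect one circular order of the alternatives. With three alternatives and valuations in half coins, unequal positive weights are possible exactly when there are two of them and their ratio is $(q+1):q$ for a positive integer $q$. With four or more alternatives, half coins already force a fixed-price dictatorship.

## 1 Introduction

A designer must pick one of several alternatives for a group of agents, and she wants truthful reporting to be a dominant strategy. Without money, unrestricted preferences over three or more attainable alternatives leave her only dictatorships [3, 15]. With money and quasi-linear utilities, the Vickrey–Clarke–Groves (VCG) mechanisms [2, 5, 16] let her maximize any weighted sum of the valuations plus fixed alternative costs. Roberts [14] and Green and Laffont [4] showed that on the unrestricted domain there is nothing else.

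The weights in these results are free parameters. The ratio of two weights is the rate at which the designer exchanges one agent's money for another's.

The work closest to ours is by Nehama [13]. He extends the characterization to preferences that agree with a quasi-linear utility only above a threshold. He concludes that VCG needs no common currency, and that what drives it is the ability to fine each agent on a continuous, possibly agent-specific, scale. We ask how far this last requirement can be weakened, and replace each continuous scale by the integers.

The two extreme cases are easy. If all real valuations are possible, the theorems of Roberts and Green–Laffont imply that integer fines permit only dictatorships. If all valuations are integers, prices can be rounded and every weight vector survives. Between these extremes Roberts' theorem does not apply, and rounding can destroy incentives.

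Earlier work varies the preferences or the type space. Ma, Meir and Parkes [10] identify a maximal domain of non-quasi-linear preferences and prove dictatorship results beyond it. Mishra and Sen [11] and Carbajal, McLennan and Tourky [1] prove versions of Roberts' theorem on restricted continuous domains. On discrete type spaces, Mu'alem and Schapira [12] study when weak monotonicity suffices for implementation, and Lundy and Fu [9] study when a mechanism extends to the convex hull. To our knowledge, the weights that can be implemented with integer fines have not been determined before.

### Our Results

We assume that the agents share one domain of valuations, each measuring it in her own coins, and that the domain is closed under changing any value by a coin. Theorem 1 gives, for every such domain, the exact set of weight vectors of onto incentive-compatible mechanisms with integer fines. It has three consequences.

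- **Continuity can be dropped exactly on circular domains.** A mechanism that gives positive weight to two agents exists if and only if the fractional parts of all valuations respect a common circular order.
- **Without continuity, a common currency can be forced.** Suppose that one valuation has at least two fractional values, however it is normalized. Then all positive weights are equal, so the agents' coins must be exchanged one for one.
- **An arithmetic regime lies between free and equal weights.** On some domains the only exchange rates are $1$ and the ratios of consecutive positive integers. The rates $3:2$ and $100:99$ can then be implemented, while $3:1$ and $5:3$ cannot.

When agents are never indifferent between two outcomes, we also characterize the mechanisms themselves (Corollary 3). The proof of one auxiliary claim, which defines the weights, is postponed to the appendix.

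## 2 Model

There is a set $\mathcal N$ of $n\ge2$ agents and a finite set $\mathcal A$ of $m\ge3$ alternatives. An agent with valuation $v\in\mathbb R^{\mathcal A}$ has utility $v(a)-z$ for alternative $a$ and a fine of $z\in\mathbb Z$ coins. The coins of different agents may be different commodities. For any $y\in\mathbb R^{\mathcal A}$ we write $y(a,b)=y(a)-y(b)$, and we let $\mathbb H=\mathbb Z+\frac12$.

**Definition 1.** A non-empty set $D\subseteq\mathbb R^{\mathcal A}$ is a *coin-unrestricted domain* if it is closed under adding integer vectors and constant vectors.

All domains below are coin-unrestricted. To *push down* some alternatives means to subtract a sufficiently large integer from their values.

A *mechanism* $\langle x,p\rangle$ consists of $x\colon D^n\to\mathcal A$ and $p\colon D^n\to\mathbb Z^n$. Fines may be negative, and no participation constraint is imposed. The mechanism is *onto* if $x$ is onto. It is *incentive-compatible* (IC) if, for all $i$, $v$ and $v_i'$,
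$$v_i(x(v))-p_i(v)\ \ge\ v_i(x(v_i',v_{-i}))-p_i(v_i',v_{-i}).$$
It is a *fixed-price dictatorship* if there are an agent $i$ and $\kappa\in\mathbb Z^{\mathcal A}$ such that $x(v)$ always maximizes $v_i+\kappa$.

**Definition 2.** A vector $w\ge0$ with $\sum_iw_i=1$ is a *weight vector* of a mechanism if there is a constant $L$ such that, for all $v\in D^n$,
$$\sum_iw_iv_i(x(v))\ \ge\ \max_a\sum_iw_iv_i(a)-L.$$
Agent $i$ is *active* if $w_i>0$. The *pattern* of $w$ is the list of its positive entries, up to order and scaling.

An active agent can obtain any alternative by raising its value enough, so a mechanism with a weight vector is onto. The following converse is only a tool here. Its proof adapts the argument of Lavi, Mu'alem and Nisan [8].

**Claim 1.** Every onto IC mechanism has exactly one weight vector.

The classification depends on the fractional parts of the valuations.

**Definition 3.** A valuation $v$ *splits* $\{a,b\}$ if $v(a,b)\notin\mathbb Z$. It is

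- *whole* if it splits no pair;
- *singular at $a$* if it splits exactly the pairs containing $a$;
- *spread* if it is neither whole nor singular.

We let $S(D)$ be the set of alternatives at which some valuation in $D$ is singular.

**Definition 4.** A valuation $v$ *fits* an enumeration $a_1,\dots,a_m$ of $\mathcal A$ if $v=U+e$ for some $U\in\mathbb Z^{\mathcal A}$ and some $e$ with
$$e(a_1)\le e(a_2)\le\dots\le e(a_m)\le e(a_1)+1.$$
The domain is *circular* if all its valuations fit one enumeration.

Geometrically, a circular domain lies in the integer translates of one closed alcove, in the sense of [7].

**Example 1.** Whole and singular valuations fit every enumeration. If $v$ is singular at $a_k$, shift it by a constant so that its other values are integers. Then take $e=0$ before $a_k$ and $e=1$ after $a_k$, and let $e(a_k)$ be the fractional part of $v(a_k)$.

**Example 2.** Suppose values are integers and ties are broken by a fixed order. This is represented by $v(a_k)\in\mathbb Z+k/m$, up to a constant. The domain is circular, and all its valuations are spread.

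## 3 Main Result

**Theorem 1.** Let $D$ be a coin-unrestricted domain, with $m\ge3$ and $n\ge2$. A vector $w$ is the weight vector of an onto IC mechanism with integer fines if and only if its pattern appears in the row for $D$ below. Here $q$ ranges over the positive integers.

| Case | Domain | Patterns |
|---|---|---|
| (a) | no spread valuation, $\lvert S(D)\rvert\le1$ | all |
| (b) | no spread valuation, $\lvert S(D)\rvert=2$ | all entries in $\{1,2\}$, or $(q+1,q)$ |
| (c) | no spread valuation, $\lvert S(D)\rvert\ge3$ | all entries equal, or $(q+1,q)$ |
| (d) | some spread valuation, circular | all entries equal |
| (e) | not circular | a single entry |

In case (e), every onto IC mechanism is a fixed-price dictatorship.

By Example 1, the five cases are exhaustive and disjoint. We first construct the mechanisms and then show that no other weights occur.

### The mechanisms

Each construction specifies a non-empty set $O$ of agents and a choice rule that depends only on their reports. For each $i\in O$ it also specifies a vector $R_i\in\mathbb Z^{\mathcal A}$ that depends only on the reports of the others. If $a^\star$ is chosen, agent $i\in O$ pays $\max_aR_i(a)-R_i(a^\star)$, and agents outside $O$ pay nothing. Such a mechanism is IC provided that
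$$a^\star\text{ maximizes }v_i+R_i\quad\text{for every }i\in O.\tag{1}$$
Unspecified ties are broken by a fixed order.

**Mechanism 1** (equal weights on $O$, for circular $D$). Fix $\kappa\in\mathbb Z^{\mathcal A}$, and write each report as $v_i=U_i+e_i$ as in Definition 4.

- Choose the last maximizer, in the enumeration, of $W=\kappa+\sum_{i\in O}U_i$.
- Set $R_i=W-U_i$.

**Mechanism 2** (any weights $w$, in case (a)). Let $O$ be the support of $w$, and fix $a$ with $S(D)\subseteq\{a\}$. Shift each report to be integer outside $a$, and let $U_i=\lfloor v_i\rfloor$.

- Choose a maximizer of $\sum_iw_iU_i$, favoring $a$ in ties.
- With $y_i=\sum_{j\ne i}(w_j/w_i)U_j$, set $R_i(b)=\lceil y_i(b,a)\rceil$ for every $b$.

The remaining mechanisms are for cases (b) and (c), and they first *round* each report. If $v$ is singular at $a$, we move $v(a)$ so that each difference $v(a,b)$ becomes the midpoint of its interval between consecutive integers. This does not change the preference over $\mathcal A\times\mathbb Z$. If $v$ is whole, we add $\frac12$ to its value at a fixed element of $S(D)$, which only breaks ties. It therefore suffices to verify (1) for the rounded reports, and we denote these by $v_i$ as well.

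**Mechanism 3** (weights $w_1=q+1$ and $w_2=q$ on $O=\{1,2\}$). Shift $v_i$ to vanish at the alternative $d_i$ where it is singular. Its other values then lie in $\mathbb H$.

- For $\{i,j\}=\{1,2\}$, let $R_i(a)$ be the integer nearest to $w_jv_j(a)/w_i$.
- Among the maximizers of $v_1+R_1$, choose one that maximizes $v_2+R_2$.

**Mechanism 4** (weights in $\{1,2\}$, for $S(D)=\{a,b\}$). Shift each report to be integer outside $\{a,b\}$, so that exactly one of $v_i(a),v_i(b)$ is in $\mathbb H$.

- For an agent of weight 2, let $U_i=2v_i$.
- For an agent of weight 1, obtain $U_i$ by moving the integer one of $v_i(a),v_i(b)$ by $\pm\frac12$, so that $U_i(a,b)$ is even.
- Choose a maximizer of $W=\kappa+\sum_{i\in O}U_i$. Here $\kappa$ is a fixed vector supported on $\{a,b\}$ that makes $W(a),W(b)\in\mathbb H$ and $W(a,b)$ odd. The choice of $\kappa$ depends only on the numbers of agents of each weight.
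- For weight 1, set $R_i=W-U_i$. For weight 2, put $y_i=(W-U_i)/2$ and let $R_i(c)$ be the integer nearest to $y_i(c,a)$, for every $c$.

**Theorem 2.** On the stated domains, Mechanisms 1–4 are onto and IC, and have the stated weights.

*Proof.* Each rule maximizes a vector whose differences are within a bounded distance of those of a fixed positive multiple of $\sum_iw_iv_i$. This gives the weights, and hence the onto property. It remains to check (1).

*Mechanism 1.* We have $v_i+R_i=W+e_i$. If $b$ precedes $a^\star$, then $W(a^\star,b)\ge0$ and $e_i(a^\star,b)\ge0$. If $b$ follows $a^\star$, then $W(a^\star,b)\ge1$ and $e_i(a^\star,b)\ge-1$.

*Mechanism 2.* Shift $y_i$ so that $y_i(a)=0$. The chosen alternative maximizes $U_i+y_i$, so it also maximizes $\lceil U_i+y_i\rceil=U_i+R_i$. Passing from $U_i$ to $v_i$ raises only the value of $a$, and by less than one. This is harmless if $a^\star=a$. If $a^\star\ne a$, the tie-breaking rule gives $U_i(a^\star)+y_i(a^\star)>U_i(a)$. Hence $U_i(a^\star)+R_i(a^\star)\ge U_i(a)+1>v_i(a)$.

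*Mechanism 3.* The number $w_jv_j(a)/w_i$ is a multiple of $1/(2w_i)$. It is not in $\mathbb H$, because $w_1$ and $w_2$ have opposite parity. Thus
$$|w_iR_i(a)-w_jv_j(a)|\le (w_i-1)/2,$$
and the left side is zero for $a=d_j$.

Fix distinct $a,b$. Let $\tau_i=\frac12$ if $d_i\in\{a,b\}$, and $\tau_i=1$ otherwise. Then
$$|w_iR_i(a,b)-w_jv_j(a,b)|\le(w_i-1)\tau_j,$$
and $(v_i+R_i)(a,b)$ is either zero or at least $\tau_i$ in absolute value. Put $V=w_1v_1(a,b)+w_2v_2(a,b)$. If, at these prices, agent 1 strictly prefers $a$ and agent 2 strictly prefers $b$, then
$$(q+1)\tau_1-q\tau_2\ \le\ V\ \le\ (q-1)\tau_1-q\tau_2,$$
which is impossible. So the two agents are never strictly opposed.

Now suppose that agent 2 strictly preferred some $b$ to $a^\star$. By the choice of $a^\star$, $b$ is not a maximizer for agent 1. The agents would then be strictly opposed on $\{a^\star,b\}$, a contradiction.

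*Mechanism 4.* For an agent of weight 1, $R_i$ is an integer vector. The vector $v_i+R_i$ differs from $W$ by $\pm\frac12$ at one of $a,b$. Every difference of $W$ involving that alternative has absolute value at least $\frac12$. Hence $a^\star$ remains a maximizer.

For an agent of weight 2, $y_i(a,b)\in\mathbb Z$, and $y_i(c,a)\in\frac14+\frac12\mathbb Z$ for $c\notin\{a,b\}$. Up to a constant, therefore, $v_i+R_i=W/2+\varepsilon$, where $\varepsilon$ is $0$ on $\{a,b\}$ and $\pm\frac14$ elsewhere. Let $c\ne a^\star$.

- Suppose $W(a^\star,c)>0$. If exactly one of $a^\star,c$ lies in $\{a,b\}$, then $W(a^\star,c)/2\ge\frac14=|\varepsilon(a^\star,c)|$. Otherwise $W(a^\star,c)/2\ge\frac12\ge|\varepsilon(a^\star,c)|$.
- Suppose $W(a^\star,c)=0$. Then both alternatives lie outside $\{a,b\}$. So $y_i(a^\star,c)=-v_i(a^\star,c)$ is an integer, and $\varepsilon(a^\star,c)=0$.

In both cases $(v_i+R_i)(a^\star,c)\ge0$. ∎

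### No other weights

Fix an onto IC mechanism with weight vector $w$. An active agent $i$ can obtain every alternative. By IC, her fine depends only on the chosen alternative and the others' reports; this is the usual taxation principle. Let $R_i\in\mathbb Z^{\mathcal A}$ be the negatives of these fines, her *menu*. The chosen alternative maximizes her *net value* $N_i=v_i+R_i$.

Uniformly over all reports,
$$R_i(a,b)=\sum_{j\ne i}\frac{w_j}{w_i}\,v_j(a,b)+O(1).\tag{2}$$
Indeed, let $i$ report a valuation with $N_i(a,b)\in(0,1]$ and the other alternatives pushed down. Then $a$ is chosen, so
$$w_i\bigl(1-R_i(a,b)\bigr)+\sum_{j\ne i}w_jv_j(a,b)\ge-L.$$
Exchanging $a$ and $b$ gives the opposite bound.

**Claim 2 (Staircases).** Let $i$ be active, let $j\ne i$, and fix all other reports. If some valuation in $D$ splits $\{a,b\}$, there is a non-decreasing $g\colon\mathbb H\to\mathbb Z$ such that
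$$R_i(a,b)=g(s)\quad\text{if }|v_j(a,b)-s|<\tfrac12,$$
$$g(k-\tfrac12)\le R_i(a,b)\le g(k+\tfrac12)\quad\text{if }v_j(a,b)=k\in\mathbb Z.$$
The *steps* $g(s+1)-g(s)$ have average $w_j/w_i$ over long intervals.

*Proof.* Suppose that reports $v_j$ and $v_j'$ give values $r>r'$ of $R_i(a,b)$. Let $i$ report a valuation with $-r<v_i(a,b)<-r'$ and the other alternatives pushed down. Then $v_j$ leads to $a$, and $v_j'$ leads to $b$. If $k$ is the difference between the two fines of agent $j$, IC gives
$$v_j(a,b)\ge k\ge v_j'(a,b),\qquad k\in\mathbb Z.$$
So $r>r'$ is impossible if $v_j(a,b)<v_j'(a,b)$. It is also impossible if both differences lie strictly between the same consecutive integers. This gives $g$, and (2) gives the average. ∎

We call $g$ the *staircase* of the pair $(a,b)$ in the menu of $i$ against $j$.

**Claim 3 (Agreement).** If the reports of two active agents $i,j$ both split $\{a,b\}$, then $N_i(a,b)$ and $N_j(a,b)$ have the same sign.

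*Proof.* Neither number is an integer, so neither is zero. Push down the other alternatives in the report of $i$. This leaves $N_i(a,b)$ unchanged, and by Claim 2 it leaves $N_j(a,b)$ unchanged. The chosen alternative is now $a$ or $b$, and it maximizes both net values. ∎

**Claim 4.** Suppose that $D$ contains a spread valuation. Then all active agents have the same weight. If there is only one active agent, the mechanism is a fixed-price dictatorship. If there are two or more, $D$ is circular.

*Proof.* Let $u\in D$ be spread. The pairs it splits form a complete multipartite graph that is not a star. This graph is connected, and each of its edges lies on a cycle of length 3 or 4.

Let $i$ be active, let $j\ne i$, and fix all other reports. Consider such a cycle, with staircases $g_1,g_2,\dots$ along it. Adding an integer vector to $u$ shifts its differences along the cycle by arbitrary integers $k_l$ with sum zero. The differences of $R_i$ along the cycle sum to zero. Hence, for suitable $s_l\in\mathbb H$,
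$$\sum_lg_l(s_l+k_l)=0\quad\text{whenever}\quad\sum_lk_l=0.$$
Compare $(k_1+1,k_2,k_3)$ with $(k_1,k_2+1,k_3)$, where $k_3=-1-k_1-k_2$ and any fourth shift is zero. Every step of $g_1$ equals every step of $g_2$. Consequently:
$$\text{on each pair split by a spread valuation, all steps equal }w_j/w_i.\tag{3}$$
In particular, $w_j/w_i$ is an integer. If $j$ is also active, then $w_i/w_j$ is an integer too, so $w_i=w_j$.

If $j$ is inactive, the staircases in (3) are constant. The graph is connected, so no difference of $R_i$ depends on $v_j$. With a single active agent, this gives a fixed-price dictatorship.

Now let $i$ and $j$ be active, and fix the other reports. For each spread $v\in D$, let $e_v=v-R_i$, where $R_i$ is the menu when $j$ reports $v$. Write $a\equiv b$ if no spread valuation splits $\{a,b\}$. This is an equivalence relation.

If $a\not\equiv b$, then (3) gives $g(s)=s-t$ for some $t\in\mathbb H$. By Claim 2, all the numbers $e_v(a,b)$ lie in $[t-\frac12,t+\frac12]$, an interval between consecutive integers.

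Choose a representative of each equivalence class, and replace the values of $e_v$ on the class by its value at the representative. This changes $e_v$ by an integer vector. For each inequivalent pair, the numbers $e_v(a,b)$ still lie in a single interval between consecutive integers.

Let $\bar e$ be an average of finitely many vectors $e_v$, including, for each inequivalent pair, one that splits it. Then $\bar e(a,b)$ lies in the interior of that pair's interval. Enumerate $\mathcal A$ by non-decreasing fractional part of $\bar e$.

If $a$ follows $b$ and $a\not\equiv b$, the interval for $(a,b)$ has left endpoint $\lfloor\bar e(a)\rfloor-\lfloor\bar e(b)\rfloor$. Hence
$$0\le(e_v-\lfloor\bar e\rfloor)(a,b)\le1\quad\text{whenever $a$ follows $b$},$$
since the middle term is zero for equivalent pairs. The vector $e_v-\lfloor\bar e\rfloor$ differs from $v$ by an integer vector, so every spread valuation fits the enumeration. The other valuations fit it by Example 1. ∎

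It remains to treat cases (b) and (c). For each $a\in S(D)$, keep one valuation singular at $a$ together with its integer and constant translates. Restrict the mechanism to these valuations, and relabel them by their roundings. This preserves IC and the weight vector. We may therefore assume that all valuations are singular, with differences in $\frac12\mathbb Z$.

**Claim 5.** Let $a,b\in S(D)$ be distinct, and let $c$ be a third alternative. Let $i\ne j$ be active, put $\lambda=w_j/w_i$, and fix all other reports. Let $g_1,g_2,g_3$ be the staircases of $(a,b),(b,c),(c,a)$ in the menu of $i$ against $j$. For $s\in\mathbb H^3$, put $\sigma(s)=\sum_ls_l$ and $G(s)=\sum_lg_l(s_l)$. Then:

1. $|G(s)-\sigma(s)|=\frac12$ whenever $|\sigma(s)|=\frac12$.
2. All steps lie in $\{0,1,2\}$. If one staircase has a step 0, neither of the other two has a step 2.
3. Either $\lambda=1$, or $|\lambda-1|=1/q$ for a positive integer $q$. If $\lambda=2$, all steps equal 2.

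*Proof.* **Part 1.** Suppose $\sigma(s)=\frac12$. Let $j$ report a valuation singular at $a$ with $v_j(a,b)=s_1$ and $v_j(c,a)=s_3$. Then $v_j(b,c)=s_2-\frac12$, and Claim 2 gives
$$0=R_i(a,b)+R_i(b,c)+R_i(c,a)\le G(s).$$
Similarly, $G(s)\le0$ when $\sigma(s)=-\frac12$. By monotonicity, $G\ge0$ wherever $\sigma>0$, and $G\le0$ wherever $\sigma<0$. The same holds for the sum $G'$ of the staircases $g_l'$ in the menu of $j$ against $i$.

Suppose that $\sigma(s)=\frac12$ and $G(s)\ge2$. Put $t_l=\frac12-g_l(s_l)$. Since $t_l+g_l(s_l)>0$, Claim 3 gives $s_l+g_l'(t_l)\ge\frac12$. Summing, $G'(t)\ge1$. But $\sigma(t)=\frac32-G(s)<0$, a contradiction.

Thus $G(s)\in\{0,1\}$ when $\sigma(s)=\frac12$. Reversing the signs gives $G(s)\in\{-1,0\}$ when $\sigma(s)=-\frac12$.

**Part 2.** Put $K_l(k)=g_l(k+\frac12)-g_l(k-\frac12)-1$. Take integers with $k_1+k_2+k_3=0$, and consider the six points $s_l=k_l\pm\frac12$ whose three signs are not all equal. At each of them, $G-\sigma=\pm\frac12$. Changing sign $l$ from $-$ to $+$ adds $K_l(k_l)$ to $G-\sigma$.

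Compare $(-,+,-)$ with $(+,+,-)$, then $(-,+,+)$ with $(+,-,+)$, and then $(-,-,+)$ with $(+,+,-)$. Writing $K_l$ for $K_l(k_l)$, we obtain
$$|K_1|\le1,\qquad|K_1-K_2|\le1,\qquad|K_1+K_2-K_3|\le1.\tag{4}$$
The same bounds hold after any permutation of the indices. Any two of the $k_l$ can be chosen freely, so Part 2 follows.

**Part 3.** Suppose $\lambda\ne1$, and let $\epsilon$ be the sign of $\lambda-1$. Each $K_l$ has average $\lambda-1$, so it takes the value $\epsilon$. By Part 2, no $K_l$ takes the value $-\epsilon$. Hence $B_l=\{k:K_l(k)=\epsilon\}$ has density $|\lambda-1|>0$.

By the last inequality in (4), if three integers sum to zero and two of them lie in their sets $B_l$, then so does the third. For $k,k',k''\in B_1$ and $r\in B_2$, we obtain in turn
$$-k-r\in B_3,\qquad k-k'+r\in B_2,\qquad k'-k-k''-r\in B_3,\qquad k-k'+k''\in B_1.$$
So $B_1$ is a coset of a subgroup of $\mathbb Z$, and likewise for $B_2$ and $B_3$. A coset of positive density has density $1/q$ for a positive integer $q$. If $\lambda=2$, the density is one, so each $B_l$ equals $\mathbb Z$. ∎

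**Claim 6.** Suppose that at least three agents are active. In case (b), the ratio of any two positive weights is $\frac12$, $1$ or $2$. In case (c), all positive weights are equal.

*Proof.* Let agents $1,2,3$ be active, and fix the other reports. Let $a,b\in S(D)$ be distinct, and let $c$ be a third alternative. Consider reports of the three agents that split $\{a,b\}$, and write $s_i=v_i(a,b)\in\mathbb H$. By Claim 2, there are functions $F_1,F_2$ with
$$R_1(a,b)=F_1(s_2,s_3),\qquad R_2(a,b)=F_2(s_1,s_3).$$

*Separability.* Take $v_2$ singular at $a$ and $v_3$ singular at $b$. By Claim 2, lowering $v_2(b)$ by one leaves $R_1(c,a)$ unchanged, and raising $v_3(a)$ by one leaves $R_1(b,c)$ unchanged. Since $R_1(a,b)=-R_1(b,c)-R_1(c,a)$, the effects of the two changes on $R_1(a,b)$ add up. Therefore
$$\delta_1(s_3):=F_1(s_2,s_3+1)-F_1(s_2,s_3)$$
does not depend on $s_2$. Define $\delta_2(s_3)$ from $F_2$ in the same way. Both take values in $\{0,1,2\}$, by Claim 5.

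*The ratios.* By Claim 3, the following two descriptions give the same subset of $\mathbb H^2$:
$$E(s_3)=\{(s_1,s_2):s_1+F_1(s_2,s_3)>0\}=\{(s_1,s_2):s_2+F_2(s_1,s_3)>0\}.$$
Hence
$$E(s_3+1)=E(s_3)-(\delta_1,0)=E(s_3)-(0,\delta_2),$$
and $E(s_3)$ is invariant under translation by $(\delta_1,-\delta_2)$. By (2), it contains all points where $w_1s_1+w_2s_2$ is sufficiently large, and none where this sum is sufficiently negative. It follows that
$$w_1\delta_1(s_3)=w_2\delta_2(s_3).\tag{5}$$
The average of $\delta_1$ is $w_3/w_1>0$. So for some $s_3$, both $\delta_1$ and $\delta_2$ lie in $\{1,2\}$. This gives $w_1/w_2\in\{\frac12,1,2\}$, in both cases (b) and (c).

Now assume that $a,b,c\in S(D)$ and that the positive weights are not all equal. Then some three agents have weights proportional to $(2,1,1)$ or to $(2,2,1)$. We rule out both.

*Weights $(2,1,1)$.* By (5), $\delta_2=2\delta_1$, so $\delta_2\in\{0,2\}$. Its average is one, so both values occur. The same reasoning applies to the pair $(c,a)$.

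Fix a report of agent 1 that is singular at $a$, and which therefore splits both pairs. In the menu of 2 against 3, the staircase of $(a,b)$ has a step 0, and the staircase of $(c,a)$ has a step 2. This contradicts Claim 5(2).

*Weights $(2,2,1)$.* Consider the menu of 3 against 1. By Claim 5(3), $g_l(s)=2s+C_l$ for constants $C_l$. Claim 5(1), applied at both $\sigma=\frac12$ and $\sigma=-\frac12$, gives $C_1+C_2+C_3=0$.

A report $v_1$ that is singular at $a$, $b$ or $c$ splits two of the three pairs. On these two pairs, the differences of $R_3-2v_1$ equal the constants $C_l$. The same holds on the third pair, because the constants sum to zero. Thus the differences of $R_3-2v_1$ on $\{a,b,c\}$ do not change as $v_1$ varies among such reports. The same is true of agent 2.

Take $v_1$ singular at $a$ and $v_2$ singular at $c$. Take $v_3$ singular at $b$, with
$$N_3(a,b)=N_3(c,b)=\tfrac12.$$
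Let $d\in\{a,c\}$. Suppose that agent 1 switches to a report that is singular at $b$ and whose difference on $(d,b)$ is $s\in\mathbb H$. Her own menu is unchanged, while $N_3(d,b)$ becomes $\frac12+2(s-v_1(d,b))$. By Claim 3, for every $s\in\mathbb H$,
$$s+R_1(d,b)>0\iff s\ge v_1(d,b).$$
So $\frac12-R_1(d,b)$ is the least element of $\mathbb H$ that is at least $v_1(d,b)$.

At the original profile, this gives $N_1(a,b)=\frac12$ and $N_1(c,b)=0$. Hence $N_1(a,c)>0$. Symmetrically, $N_2(c,a)>0$. Both reports split $\{a,c\}$, which contradicts Claim 3. ∎

*Proof of Theorem 1.* Theorem 2 supplies every listed pattern, since the domains in (a)–(d) are circular. In case (e), a single agent chooses her favorite alternative without fines.

Conversely, case (a) imposes no restriction. Claim 4 settles (d) and (e). In cases (b) and (c), Claim 5(3) settles two active agents, and Claim 6 settles three or more. ∎

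### Three consequences

The first consequence concerns valuations that are measured more finely than the fines.

**Corollary 1.** Let $D$ consist of all valuations whose differences are multiples of $1/k$, for a positive integer $k$. Consider onto IC mechanisms with integer fines.

- If $k=1$, every weight vector occurs.
- If $k=2$ and $m=3$, the patterns that occur are exactly the equal ones and the pairs $(q+1,q)$.
- For all other $k$ and $m\ge3$, every such mechanism is a fixed-price dictatorship.

*Proof.* The first two statements are cases (a) and (c). For the third, fix any enumeration.

If $k=2$ and $m\ge4$, take the valuation that equals $\frac12$ on $a_1,a_3$ and zero elsewhere. A fit would require $e(a_4)-e(a_1)\ge\frac32$.

If $k\ge3$, take $v(a_1)=2/k$, $v(a_2)=1/k$, and zero elsewhere. A fit would require $e(a_3)-e(a_1)\ge2-2/k>1$.

So $D$ is not circular, and case (e) applies. ∎

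**Corollary 2.** On a coin-unrestricted domain with $n\ge2$ and $m\ge3$, some IC mechanism with integer fines maximizes $\sum_iv_i$ up to a bounded additive error if and only if the domain is circular. In that case, the error can be kept at most $n$.

*Proof.* Such a mechanism is onto and has $n$ active agents, which excludes case (e). On a circular domain, use Mechanism 1 with $O=\mathcal N$ and $\kappa=0$. The error is at most $n$ because each $e_i$ varies by at most one. ∎

Finally, when there are no indifferences, we obtain an exact counterpart of Roberts' theorem. It applies, for instance, to Example 2.

**Corollary 3.** Suppose that $D$ is circular and that every valuation in $D$ splits every pair. Then every onto IC mechanism with integer fines has the choice rule of Mechanism 1, for some $O$ and $\kappa$. Each agent's fine differs from her fine in Mechanism 1 by a term that depends only on the others' reports.

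*Proof.* All valuations are spread. If $a$ follows $b$ in the enumeration, then $U_j(a,b)=\lfloor v_j(a,b)\rfloor$. Let $O$ be the set of active agents. By (3) and Claim 2, for each $i\in O$ there is a fixed $\kappa_i\in\mathbb Z^{\mathcal A}$ such that
$$R_i=\kappa_i+\sum_{j\in O\setminus\{i\}}U_j$$
up to a constant vector that depends on $v_{-i}$.

The vector $e_i$ is strictly increasing and varies by less than one. So the unique maximizer of $N_i$ is the last maximizer of $\kappa_i+\sum_{j\in O}U_j$. The sum takes all possible integer differences, and the choice rule is the same for every $i\in O$. Hence the $\kappa_i$ agree up to constants.

Agents outside $O$ do not affect the choice, so by IC they cannot affect their own fines. ∎

## 4 Discussion

### Positive representation

Theorem 1 also holds in the model of [13], with fines restricted to the integers. A utility function *pos-represents* a preference if the two agree on every comparison in which at least one outcome has non-negative utility.

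Suppose that each $v\in D$ with $\min_av(a)=0$ is assigned, for each agent $i$, a type $t_i(v)$ that is pos-represented by $v(a)-z$. Suppose also that these are all the types. As in [13, Thm. 2], consider mechanisms that satisfy $p_i\le v_i(x)$.

Truthful outcomes then have non-negative utility, so they compare with all other outcomes as they do under the quasi-linear utility. Normalizing the reports therefore turns an onto IC mechanism on these types into one on $D^n$. This is Nehama's reduction, and it transfers our necessary conditions.

For the converse, fix one valuation for each type and run our mechanisms. Two valuations that pos-represent the same type satisfy the same inequalities $v(a,b)\ge k$ for integers $k$, as one sees by comparing outcomes with very negative fines. So this choice affects neither (1) nor the weights. Each agent in $O$ is offered some alternative at zero fine, and the other agents pay nothing, so the payment bound holds.

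### The common currency

On a continuous scale, any two currencies can be matched at any rate, which is why the weights are free. On an integer scale, the rate must also respect the positions of the coins. Theorem 1 shows that a single spread valuation, together with its integer translates, already forces the rate to be one.

### What remains open

Our results assume a common domain, unbounded valuations and deterministic mechanisms. They do not cover agents whose domains differ when measured in their own coins.

In cases (a)–(d), Theorem 1 determines the possible weights. A mechanism's weights fix its choice whenever one alternative leads in weighted welfare by more than a constant depending on the mechanism. On domains with indifferences, we have not characterized all the ways of choosing when no alternative leads by that much.

## References

1. J. C. Carbajal, A. McLennan, R. Tourky. Truthful implementation and preference aggregation in restricted domains. *Journal of Economic Theory* 148, 2013.
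2. E. H. Clarke. Multipart pricing of public goods. *Public Choice* 11, 1971.
3. A. Gibbard. Manipulation of voting schemes: a general result. *Econometrica* 41, 1973.
4. J. Green, J.-J. Laffont. Characterization of satisfactory mechanisms for the revelation of preferences for public goods. *Econometrica* 45, 1977.
5. T. Groves. Incentives in teams. *Econometrica* 41, 1973.
6. D. H. Hyers. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences* 27, 1941.
7. T. Lam, A. Postnikov. Alcoved polytopes, I. *Discrete & Computational Geometry* 38, 2007.
8. R. Lavi, A. Mu'alem, N. Nisan. Two simplified proofs for Roberts' theorem. *Social Choice and Welfare* 32, 2009.
9. T. Lundy, H. Fu. Limitations of incentive compatibility on discrete type spaces. *AAAI*, 2020.
10. H. Ma, R. Meir, D. C. Parkes. Social choice with non quasi-linear utilities. *ACM EC*, 2018.
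11. D. Mishra, A. Sen. Roberts' theorem with neutrality: a social welfare ordering approach. *Games and Economic Behavior* 75, 2012.
12. A. Mu'alem, M. Schapira. Mechanism design over discrete domains. *ACM EC*, 2008.
13. I. Nehama. Almost quasi-linear utilities in disguise: positive-representation. An extension of Roberts' theorem. *WINE*, 2019. arXiv:1910.12131.
14. K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*, North-Holland, 1979.
15. M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory* 10, 1975.
16. W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance* 16, 1961.

## Appendix: Proof of Claim 1

We use sets of winning differences, as in [8, 14], together with Hyers' theorem [6]. That theorem states that if $\varphi\colon\mathbb R^n\to\mathbb R$ and $\varphi(y+y')-\varphi(y)-\varphi(y')$ is bounded, then $\ell(y)=\lim_k2^{-k}\varphi(2^ky)$ exists, is additive, and is within a bounded distance of $\varphi$.

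**Monotonicity.** Suppose that agent $i$ switches from $v_i$ to $u_i$ and the choice moves from $a$ to $b$. Adding the two IC inequalities gives $u_i(a,b)\le v_i(a,b)$. This has the following consequence.

> (†) Let $x(v)=a$ and $c\ne a$. If $u_i(a,b)>v_i(a,b)$ for all $i$ and all $b\notin\{a,c\}$, then $x(u)\in\{a,c\}$. If the inequalities also hold for $b=c$, then $x(u)=a$.

To see this, first switch the agents with $u_i(a,c)>v_i(a,c)$, one at a time. The choice remains $a$. For each remaining agent, both $a$ and $c$ strictly improve against every other alternative. So the choice cannot leave $\{a,c\}$.

**Winning differences.** Write $v[a,b]=(v_i(a,b))_{i\in\mathcal N}$, and let
$$P_{ab}=\{y\in\mathbb R^n:\ y\ge v[a,b]\text{ for some }v\text{ with }x(v)=a\}.$$
These sets are non-empty and upward closed. For distinct $a,b,c$, they have three properties.

1. *If $y\in P_{ab}$ and $y'\in P_{bc}$, then $y+y'+2\cdot\mathbf 1\in P_{ac}$.* Choose $u$ with $u_i(a,b)\in(y_i,y_i+1]$ and $u_i(b,c)\in(y_i',y_i'+1]$, and push down the other alternatives. By (†), $x(u)\in\{a,c\}\cap\{a,b\}=\{a\}$.
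2. *For every $y$, either $y+\mathbf 1\in P_{ab}$ or $-y\in P_{ba}$.* Choose $u$ with $u_i(a,b)\in(y_i,y_i+1]$, and push down the other alternatives. Applying (†) to any profile at which $a$ is chosen gives $x(u)\in\{a,b\}$.
3. *If $y\in P_{ab}$, then $-y-2\cdot\mathbf 1\notin P_{ba}$.* Otherwise, for the profile $u$ in item 2, (†) would give both $x(u)=a$ and $x(u)=b$.

**The weights.** Define $\varphi_{ab}(y)=\sup\{t:y-t\mathbf 1\in P_{ab}\}$. This is finite, by non-emptiness and item 3. It is non-decreasing and satisfies $\varphi_{ab}(y+t\mathbf 1)=\varphi_{ab}(y)+t$. The three items give
$$\varphi_{ac}(y+y')\ge\varphi_{ab}(y)+\varphi_{bc}(y')-2,\qquad-1\le\varphi_{ab}(y)+\varphi_{ba}(-y)\le2.$$
Apply the first inequality also to $(c,b,a)$ and $(-y',-y)$, and use the second. It follows that
$$\varphi_{ac}(y+y')-\varphi_{ab}(y)-\varphi_{bc}(y')$$
is bounded. Since $m\ge3$, setting $y=0$ or $y'=0$ shows that all the functions $\varphi_{ab}$ are within a bounded distance of each other.

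Hyers' theorem now gives one additive function $\ell$ within a bounded distance of all of them. It is non-decreasing and $\ell(\mathbf 1)=1$. Hence $\ell(y)=w\cdot y$, with $w\ge0$ and $\sum_iw_i=1$.

If $x(v)=a$, then $\varphi_{ab}(v[a,b])\ge0$ for every $b\ne a$. Thus $w\cdot v[a,b]\ge-L$ for a constant $L$, and $w$ is a weight vector.

**Uniqueness.** If $w'\ne w$ were another weight vector, we could choose $y$ with $w\cdot y>0>w'\cdot y$. Take a profile in which $v[a,b]$ is within one of $Ty$ in each coordinate, with the other alternatives pushed down. For large $T$, the vector $w$ forces the choice $a$, while $w'$ forces $b$. This is a contradiction. ∎
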